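# A Cheeger Guarantee for Cuts of Prescribed Size in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a spectral clustering algorithm that takes the desired cluster size as input and keeps the guarantee of Cheeger's inequality. Suppose a graph with polynomially bounded integer edge weights has a bisection that cuts an $\varepsilon$ fraction of the edge weight. With high probability and in nearly linear time, the algorithm finds an exact bisection that cuts an $O(\sqrt\varepsilon)$ fraction. The time bound is uniform in $\varepsilon$, and the result holds for every fixed size ratio. The guarantee is optimal under the Small-Set Expansion Hypothesis. It was previously obtained from the Lasserre hierarchy in time $N^{\mathrm{poly}(1/\varepsilon)}$ on $N$ vertices, while nearly linear time spectral methods controlled the size only up to a constant factor. The proof confines the square-root loss to parts of the graph in which sizes can be adjusted freely.

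## 1 Introduction

Spectral clustering [19] is fast, and it has a guarantee that does not deteriorate as the data set grows. By Cheeger's inequality [1], if some cut has conductance $\varepsilon$, then a sweep along one eigenvector finds a cut of conductance $O(\sqrt\varepsilon)$. The inequality says nothing about the size of that cut, which may only separate a few outliers.

Chen, Zhang and Ji [5] proposed size regularized cut for users who know how large the clusters should be. They sweep along the top eigenvector of $\mathbf W-\alpha\boldsymbol\beta\boldsymbol\beta^T$, where $\mathbf W$ holds the affinities and $\boldsymbol\beta$ the vertex weights, and they tune $\alpha$ toward the expected size ratio. They proved that the size ratio of the exact optimum is monotone in $\alpha$, but obtained no such control for the computed partition, and they suggested studying the method as an algorithm for graph bisection. This leaves a basic question: can one have the prescribed size, the Cheeger guarantee and the speed of a spectral method at the same time?

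Each earlier algorithm gives up one of the three. Orecchia, Sachdeva and Vishnoi [12] obtained conductance $O(\sqrt\varepsilon)$ in nearly linear time, with balance correct only up to a constant factor. Huang and Gleich [10] proved a Cheeger inequality for a range of sizes. Tree decompositions give exact sizes with approximation ratio $O(\log N)$ in polynomial time [15], or $O(\log^4N)$ in nearly linear time [14, 16]. These ratios reach $\sqrt\varepsilon$ only when $\varepsilon$ is at most inverse polylogarithmic. Guruswami et al. [8] found an exact bisection of value $O(\varepsilon^{1/3}\log(1/\varepsilon))$ in polynomial time. The closest result is due to Raghavendra and Tan [18], who achieved $O(\sqrt\varepsilon)$ in time $N^{\mathrm{poly}(1/\varepsilon)}$ with the Lasserre hierarchy. Faster solvers for that hierarchy remain exponential in the number of levels [9].

In this paper we obtain all three properties for every fixed size ratio, assuming polynomially bounded integer edge weights. To our knowledge, even a polynomial time bound uniform in $\varepsilon$ is new. The main tool is a dichotomy for spectral embeddings. A region whose points are spread out contains cheap cuts of every size, up to a small size error. On the rest of the graph, every cheap cut is close to a union of a few cells. The number of cells does not depend on $N$, so flow-like relaxations lose only powers of $\log(1/\varepsilon)$ there. We borrow from [8] the plan of decomposing the graph and recombining the pieces, and from [18] the principle that weak global correlation makes size controllable. Other borrowed tools are credited where they are used.

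## 2 Cuts of prescribed size

Let $G=(V,E,\mathbf W)$ have $N$ vertices and $m$ edges. Write $d(v)$ for the weighted degree of $v$, $d^*=\max_v d(v)$, and $\mathrm{vol}=\sum_v d(v)$. Let $\mathrm{cut}(S)$ be the weight of the edges between $S$ and its complement. Vertex $v$ has weight $\beta(v)$. The size of $S$ is $\beta(S)=\sum_{v\in S}\beta(v)$, and $B=\beta(V)\ge1$.

We assume that edge and vertex weights are nonnegative integers bounded by a polynomial in $N$. The notation $a\lesssim b$ hides an absolute constant, and $\tilde O$ hides powers of $\log N$. High probability means at least $1-1/N$. Running times count arithmetic operations.

**Theorem 2.1 (Cheeger Guarantee at a Prescribed Size)** *Let $s$, $\varepsilon\in(0,1)$ and $D\ge\mathrm{vol}$ be given. Suppose some set $S^*$ has $\beta(S^*)=s$ and $\mathrm{cut}(S^*)\le\varepsilon D$. In time $\tilde O(m+N+B)$ one can find, with high probability, a set $T$ with*
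$$\mathrm{cut}(T)\lesssim\sqrt\varepsilon\,D,\qquad |\beta(T)-s|\lesssim\varepsilon^{0.55}B .$$

The size error is small enough to be repaired within the same budget.

**Corollary 2.2 (Exact Size)** *Let $1\le s\le N/2$, and let $\mathrm{OPT}$ be the least cut of a set of exactly $s$ vertices. In time $\tilde O(m+N)$ one can find, with high probability, a set $T$ of exactly $s$ vertices with*
$$\mathrm{cut}(T)\lesssim\min\Big\{\frac Ns\sqrt{\mathrm{vol}\cdot\mathrm{OPT}},\ \sqrt{d^*N\cdot\mathrm{OPT}}\Big\}.$$

Taking $s=N/2$ gives the result for bisection stated in the abstract. Under the Small-Set Expansion Hypothesis, no polynomial time algorithm can replace $\sqrt\varepsilon$ by $o(\sqrt\varepsilon)$, even if constant imbalance is allowed [17, Corollary 3.6].

We handle sizes by dynamic programming. A *table* for a graph assigns a price, possibly infinite, to each integer size $j$. A finite price comes with a retrievable set of size $j$ whose cut is at most that price.

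Tables of disjoint graphs are *merged* by $(\min,+)$ convolution. Round the nonzero prices up to powers of $1+1/\mathrm{polylog}\,N$, and perform one Boolean convolution by FFT for each pair of rounded values. This takes nearly linear time. Any computation with polylogarithmic depth of merges then loses only a constant factor. A set is retrieved by scanning the merges from the top down.

**Lemma 2.3 (Size Table)** *Let $H$ have at most $n$ vertices and integer edge weights polynomial in $n$. In time nearly linear in its size and total vertex weight, one can compute with high probability a table whose price at each $j$ is $O(\log^4 n)\min\{\mathrm{cut}(S):\beta(S)=j\}$.*

**Proof:** We may treat the components separately and merge. For a connected graph, Räcke, Shah and Täubig [16], with the flow algorithm of Peng [14, Corollary 3.4], compute in nearly linear time a rooted tree of polylogarithmic height whose leaves are the vertices. Each tree edge is weighted by the cut of the leaves below it. Let $\mathrm{tcut}(S)$ be the least weight of tree edges separating $S$ from the other leaves. Then $\mathrm{cut}(S)\le\mathrm{tcut}(S)$ always, and with high probability $\mathrm{tcut}(S)\lesssim\log^4 n\cdot\mathrm{cut}(S)$ for all $S$.

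Keep two tables at each tree node, one for each side on which the node may be placed, and merge the children in balanced binary order. This approximates the least $\mathrm{tcut}$ at every size within a constant factor. Repetition amplifies the success probability. $\square$

**Proof of Corollary 2.2:** If $\mathrm{OPT}=0$, Lemma 2.3 suffices. Otherwise apply Theorem 2.1 with $\beta\equiv1$, both $D=\mathrm{vol}$ and $D=d^*N$, and every power of two $\varepsilon\in[1/(2D),1)$. For each $D$, some choice satisfies $\mathrm{OPT}\le\varepsilon D\le2\,\mathrm{OPT}$.

Correct the size by moving the vertices of least degree out of the overfull side. That side has more than $s$ vertices, so each move costs at most $\min(\mathrm{vol}/s,d^*)$ on average. There are $O(\sqrt\varepsilon N)$ moves. Return the best result, including the one from Lemma 2.3. $\square$

## 3 Cutting a spread set

In Sections 3–5 we work with a *normalized graph* $(H,\mu)$. This means that the positive vertex weights $\mu$ have total at most $1$ and satisfy $d(v)\le\mu(v)$. Induced subgraphs of a normalized graph are normalized. We also use nonnegative vertex weights $\nu\le\mu$ and a small accuracy parameter $\eta$. A procedure is *fast* if it takes time $\tilde O(m+N)\,\mathrm{poly}(1/\eta)$. Randomized procedures succeed with high probability.

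**Definition 3.1 (Spread Set)** *Let $F:Z\to\mathbb R^{O(\log N)}$, where $Z$ is a set of vertices. Call $(u,v)\in Z^2$ a near pair if $\|F(u)-F(v)\|<1$, allowing $u=v$. The set $Z$ is spread by $F$ if*
$$\sum_{(u,v)\text{ near}}\mu(u)\mu(v)\le\eta^4 .$$
*An edge $e=uv$ inside $Z$ has length $\ell_e=\min(1,\|F(u)-F(v)\|)$. Edges leaving $Z$ have length $1$, and the other edges have length $0$. Put $\mathrm{cost}(Z)=\sum_e\mathbf W_e\ell_e$.*

In particular, $\mathrm{cut}(Z)\le\mathrm{cost}(Z)$, and $\mu(v)\le\eta^2$ on $Z$. The next lemma cuts a spread set at any size. The idea is to choose the cut points by rank along a random projection.

**Lemma 3.2 (Circular Sweep)** *Given a spread set $Z$ and $0\le x\le\nu(Z)$, a fast procedure finds $Y\subseteq Z$ with $|\nu(Y)-x|\le2\eta$. If $x\le2\eta$, then $Y=\emptyset$. Otherwise, with $\sigma=x/\nu(Z)$,*
$$\mathrm{cut}(Y)\lesssim\sigma\log(2/\sigma)\,(\mathrm{cost}(Z)+\eta).$$

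**Proof:** Assume $x>2\eta$. Put $j=\max(1,\lceil\log_2(1/\sigma)\rceil)$ and $q=\sigma^{1/j}\in[1/2,1]$. Start with $Y=Z$ and perform $j$ rounds. In each round, sort $Y$ by $\langle g,F(v)\rangle$ for a new standard Gaussian vector $g$. Place $v$ on the circle $\mathbb R/\mathbb Z$ at position
$$\nu(\text{predecessors of }v)/\nu(Y),$$
and keep the vertices in a uniformly random arc of length $q$.

Each vertex survives a round with probability exactly $q$. The weight kept is within $\eta^2$ of $q\nu(Y)$. Hence the final weight is within $j\eta^2\le\eta$ of $x$, and $\nu(Y)\ge\eta$ throughout.

Consider an edge $e=uv$ with $\ell_e<1$ whose endpoints have both survived so far. Given $g$, the probability that the round keeps $u$ and drops $v$ is at most the fraction of $\nu(Y)$ lying weakly between them in the order. If $\|F(z)-F(u)\|\ge1$, then the segment from $F(u)$ to $F(v)$ subtends an angle at most $\arcsin\ell_e$ at $F(z)$. So $z$ lies between $u$ and $v$ with probability at most $\ell_e/2$, as in [7]. The remaining vertices $z$ have weight at most $b(u)=\mu\{z:(u,z)\text{ is near}\}$.

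Summing over the round in which $v$ is dropped gives
$$\Pr[u\in Y,\ v\notin Y]\le jq^{j-1}\big(\ell_e+b(u)/\eta\big)\le2j\sigma\big(\ell_e+b(u)/\eta\big).$$
This also holds when $\ell_e=1$, since $u\in Z$ survives all rounds with probability $\sigma$. Because $\sum_{u\in Z}d(u)b(u)\le\eta^4$, the expected cut is at most $2j\sigma(2\,\mathrm{cost}(Z)+\eta^3)$. Take the best of $O(\log N)$ trials. $\square$

## 4 Spreading or clustering

For a family $P$ of disjoint vertex sets, called *cells*, define
$$\mathrm{dist}_\nu(S,P)=\sum_{C\in P}\min\{\nu(C\cap S),\nu(C\setminus S)\}.$$
This is the distance from $S$ to the nearest union of cells, measured on the vertices that $P$ covers.

**Theorem 4.1 (Dichotomy)** *Let $\lambda,\theta\in[\eta,1]$. Put $\kappa=\sqrt\lambda$ if $\nu=\mu$, and $\kappa=\sqrt{\lambda/\theta}$ otherwise. A fast procedure finds a spread set $Z$ with*
$$\mathrm{cost}(Z)\lesssim\kappa\,\nu(Z),\tag{1}$$
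*and a list of $\mathrm{poly}(1/\eta)\log N$ partitions of the remaining vertices, each with $\mathrm{poly}(1/\eta)$ cells. For every vertex set $S$, the average over the list satisfies*
$$\operatorname{avg}_P\ \mathrm{dist}_\nu(S,P)\lesssim\mathrm{cut}(S)/\lambda+\theta\mu(S)+\eta .\tag{2}$$

**Proof:** We describe a *phase* with two possible outcomes. The first is a list of partitions of all vertices that satisfies (2). The second is a set $R$ with $\nu(R)\ge\eta^2/2$, together with a map whose near pairs have weight at most $\eta^6/2$ and whose cost is at most $6\kappa\nu(R)$.

This suffices. After the second outcome, delete $R$ and start a new phase. At most $2/\eta^2$ sets are deleted. Let $Z$ be their union, and translate their images far apart. Costs and weights of near pairs add, so $Z$ is spread and (1) holds. Deleting vertices does not increase the right side of (2). If no vertex remains, use the empty partition.

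*Embeddings.* A phase uses matrix multiplicative weights, as in the partitioning algorithms of [2, 12, 13]. Identify quadratic forms with self-adjoint operators on $L^2(\mu)$. The energy
$$\mathcal E(f)=\sum_{uv\in E}\mathbf W_{uv}(f(u)-f(v))^2$$
is at most $2\|f\|^2$. Round $t$ will produce a partition $P_t$ with one marked cell $J$, and the form
$$Q_t(f)=\sum_{C\in P_t,\ C\ne J}\ \min_a\sum_{v\in C}\nu(v)(f(v)-a)^2\le\|f\|^2 .$$
Put $M_t=Q_t-4\mathcal E/\lambda$, whose norm is at most $\omega=8/\lambda$. Up to scaling and a diagonal term, the matrix of this form is
$$\mathbf W-\frac\lambda4\sum_{C\neq J}\frac{\nu_C\nu_C^T}{\nu(C)},$$
where $\nu_C$ is $\nu$ restricted to $C$. It is thus the matrix of [5] with one size penalty for each cell.

Let $X_t$ be $\exp(\gamma\sum_{i<t}M_i)$ divided by its trace. For $\gamma\le1/\omega$, the regret bound of matrix multiplicative weights [2] states that
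$$\lambda_{\max}\Big(\frac1K\sum_{t=1}^KM_t\Big)\le\frac1K\sum_{t=1}^K\mathrm{tr}(X_tM_t)+\gamma\omega^2+\frac{\ln N}{\gamma K}.\tag{3}$$
Choose $\gamma=\theta/(2\omega^2)$ and $K=\lceil4\omega^2\theta^{-2}\ln N\rceil$. The last two terms then sum to at most $\theta$.

In round $t$, apply $X_t^{1/2}$ to $O(\log N)$ standard Gaussian vectors of $L^2(\mu)$. Use the results as the coordinates of a map $F$, scaled so that $\sum_v\mu(v)\|F(v)\|^2=1$. Extend the forms to vector-valued maps by summing over coordinates.

By the Johnson–Lindenstrauss lemma, all squared distances under $F$ are within a factor $2$ of those in the Gram embedding of $X_t$. Both $\mathcal E$ and every possible $Q_t$ are nonnegative combinations of squared distances. Therefore
$$\mathrm{tr}(X_tQ_t)\le2Q_t(F),\qquad\mathcal E(F)\le2\,\mathrm{tr}(X_t\mathcal E),\tag{4}$$
even though $Q_t$ will depend on $F$.

*Cells.* Sample $k=\lceil16/\eta^6\rceil$ vertices independently in proportion to $\mu$. Take their images and the origin as centers. Let $\rho(v)$ be the distance from $F(v)$ to the nearest center, capped at $\eta^{-1/2}$. Then
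$$|\rho(u)-\rho(v)|\le\|F(u)-F(v)\|,\qquad\rho(v)\le\|F(v)\|.$$

For fixed $v$, an additional sample is strictly nearer to $v$ than all $k$ samples with probability at most $1/(k+1)$. So the expected $\mu\times\mu$ weight of the pairs with $\|F(u)-F(v)\|<\rho(v)$ is at most $\eta^6/16$. Estimate this weight from random pairs, and resample the centers if necessary. With high probability, $O(\log N)$ attempts ensure
$$\sum_{\|F(u)-F(v)\|<\rho(v)}\mu(u)\mu(v)\le\eta^6/2 .\tag{5}$$

Put $I=\sum_v\nu(v)\rho(v)^2$ and $I_\mu=\sum_v\mu(v)\rho(v)^2\le1$. There are two cases.

*Case 1: $I\le\mathcal E(F)/\lambda+\theta$.* Let the marked cell be $J=\{v:\|F(v)\|^2>1/\eta\}$, so that $\mu(J)\le\eta$. Group the other vertices by nearest center. This defines $P_t$, and $Q_t(F)\le I$. By (4), $\mathrm{tr}(X_tM_t)\le2\theta$. Continue to the next round.

*Case 2: $I>\mathcal E(F)/\lambda+\theta$.* For $0<\tau\le\eta^{-1/2}$, consider $R_\tau=\{v:\rho(v)\ge\tau\}$ with the map $F/\tau$. By (5), its near pairs have weight at most $\eta^6/2$. Writing $\delta_{uv}=\|F(u)-F(v)\|$, its cost is at most
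$$c_\tau=\mathrm{cut}(R_\tau)+\frac1\tau\sum_{uv\subseteq R_\tau}\mathbf W_{uv}\delta_{uv}.$$
Integrating over $\tau$ and applying the Cauchy–Schwarz inequality,
$$\begin{aligned}\int2\tau c_\tau\,d\tau&=\sum_{uv}\mathbf W_{uv}\Big(|\rho(u)^2-\rho(v)^2|+2\delta_{uv}\min(\rho(u),\rho(v))\Big)\\&\le2\sum_{uv}\mathbf W_{uv}\delta_{uv}(\rho(u)+\rho(v))\le3\sqrt{\mathcal E(F)I_\mu}\le3\kappa I.\end{aligned}$$
The last step uses $\mathcal E(F)\le\lambda I$, together with $I_\mu=I$ if $\nu=\mu$ and $I_\mu\le1\le I/\theta$ otherwise.

We also have $\int2\tau\,\nu(R_\tau)\,d\tau=I$ and $\int2\tau(\eta^2/2)\,d\tau=\eta/2<I/2$. Hence some $\tau$ satisfies
$$\nu(R_\tau)\ge\eta^2/2+c_\tau/(6\kappa).$$
A sweep over the values of $\rho$ finds such a $\tau$. The phase ends with $R=R_\tau$.

*Conclusion.* If all $K$ rounds fall in Case 1, then (3) gives, for every $S$,
$$\operatorname{avg}_tQ_t(\mathbf 1_S)\le4\,\mathrm{cut}(S)/\lambda+3\theta\mu(S).$$
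An unmarked cell that $S$ splits into weights $a$ and $b$ contributes $ab/(a+b)\ge\frac12\min(a,b)$ to $Q_t(\mathbf 1_S)$. Thus $\mathrm{dist}_\nu(S,P_t)\le2Q_t(\mathbf 1_S)+\eta$, which proves (2).

Each $M_t$ can be applied in $O(m+N)$ time. The exponent has norm $O(\log N/(\lambda\theta))$. A Taylor polynomial of degree $\mathrm{poly}(1/\eta)\log N$ therefore computes $F$ with an error that adds at most $\theta$ to $\mathrm{tr}(X_tM_t)$, as in [2]. This changes only a constant, and the procedure is fast. $\square$

## 5 From cells to cuts

We now show two ways to use a partition $P$ with $k\le\mathrm{poly}(1/\eta)$ cells that covers all vertices. Both optimize over maps $f$ from the vertices to $[0,1]^k$, with the convex penalty
$$\mathrm{TV}(f)=\sum_{uv\in E}\mathbf W_{uv}\|f(u)-f(v)\|_\infty .$$
In $L^2(\mu;\mathbb R^k)$, the domain has diameter at most $\sqrt k$. The function $\mathrm{TV}$ is $1$-Lipschitz there, because $d\le\mu$. Gradient methods therefore need a number of steps that does not depend on $N$.

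The first lemma either finds a sparse cut, or shows that every cheap set meets all cells in nearly the same proportion. Its rounding step adapts the power map of Matoušek [11].

**Lemma 5.1 (Uniformity Test)** *Suppose $\mu$ has total weight $1$, and let $h\in[\eta,1]$. A fast procedure either finds $X$ with*
$$\frac\eta{4k}\le\mu(X)\le\frac12,\qquad\mathrm{cut}(X)\lesssim h\log(2k)\,\mu(X),$$
*or certifies that every $S$ satisfies*
$$\sum_{C\in P}|\mu(S\cap C)-\mu(S)\mu(C)|\le\mathrm{cut}(S)/h+2\eta .\tag{6}$$

**Proof:** Index the coordinates of $f$ by the cells, and consider the concave function
$$\Gamma(f)=\sum_C\Big(\int_Cf_C\,d\mu-\mu(C)\int f_C\,d\mu\Big)-\mathrm{TV}(f)/h .$$
Projected supergradient ascent finds an $f$ within $\eta$ of the maximum in $O(k/(h\eta)^2)$ steps.

Given $S$, choose each coordinate to be $\mathbf 1_S$ or $1-\mathbf 1_S$ according to the sign of the corresponding term in (6). This map has $\mathrm{TV}=\mathrm{cut}(S)$. So if the computed value is at most $\eta$, then (6) holds.

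Otherwise, subtract from each $f_C$ a $\mu$-median, and take positive and negative parts. We obtain $g$ with $2k$ coordinates in $[0,1]$, each supported on weight at most $1/2$. Moreover,
$$\mathrm{TV}(g)\le\mathrm{TV}(f),\qquad2\int\|g\|_\infty\,d\mu>\eta+\mathrm{TV}(f)/h .$$

Let $p=1+\ln(2k)$, and define $q_j=g_j^p/\|g\|_p^{p-1}$ at each vertex, with $q=0$ where $g=0$. Then $q_j\le g_j$ and $\|q\|_1=\|g\|_p\ge\|g\|_\infty$. By Hölder's inequality, the derivative of the map $g\mapsto q$ in a direction $y$ has $\ell_1$ norm at most
$$p\|y\|_p+(p-1)\|y\|_p\le6p\|y\|_\infty .$$
Consequently the level sets $X_{j,t}=\{q_j>t\}$ satisfy
$$\sum_j\int_0^1\mathrm{cut}(X_{j,t})\,dt\le6p\,\mathrm{TV}(f),\qquad\sum_j\int_0^1\mu(X_{j,t})\,dt>\frac\eta2+\frac{\mathrm{TV}(f)}{2h}.$$
One of them has $\mu(X)\ge\eta/(4k)+\mathrm{cut}(X)/(12ph)$, and each has weight at most $1/2$. $\square$

A set that is close to a union of cells may have a much smaller cut than that union. The second lemma redraws the cells to correct this. It adapts the use of $0$-extension [4] in vertex sparsification [6], and rounds with exponential clocks [3].

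**Lemma 5.2 (Contraction)** *Let $\lambda\in(0,1]$. A fast procedure outputs a random partition $P'$ with at most $k$ cells and the following property. For every fixed $S$, there is a union $S'$ of cells of $P'$ such that*
$$\mathbb E\big[\mathrm{cut}(S')+\lambda\nu(S\triangle S')\big]\lesssim\log(2k/\eta)\,\mathrm{cut}(S)+\lambda\,\mathrm{dist}_\nu(S,P)+\eta .$$

**Proof:** Let $c(v)\in\{1,\dots,k\}$ be the cell of $v$ in $P$. Represent $P'$ by an assignment $a$ of vertices to $\{1,\dots,k\}$. Let $b_a(v)$ be the weight of the edges $uv$ with $a(u)\ne a(v)$. Put $p=\lceil\log_2(k^2/\eta)\rceil$ and
$$L_a(f)=\sum_v\big(b_a(v)+\lambda\nu(v)\big)f_{a(v)}(v),\qquad\mathrm{Err}(f)=\sum_v\nu(v)f_{c(v)}(v),$$
$$\Gamma_a(f)=L_a(f)-8p\,\mathrm{TV}(f)-2\lambda\,\mathrm{Err}(f).$$
Each $\Gamma_a$ is concave and $O(p)$-Lipschitz.

We first show that, given $f$, one can sample $a$ with $\mathbb E\,\Gamma_a(f)\le4\eta$. Put $y_j(v)=f_j(v)+\eta$ and $y(v)=\min_jy_j(v)$. Draw independent exponential variables $\xi_1,\dots,\xi_k$ of mean $1$, and let $a(v)$ minimize $\xi_jy_j(v)^p$. With probability at least $1-k^22^{-p}\ge1-\eta$, all ratios $\xi_i/\xi_j$ are at most $2^p$. On this event, $f_{a(v)}(v)\le2y(v)$ for every $v$.

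For an edge $uv$, put $\delta=\|f(u)-f(v)\|_\infty$ and $x=\delta/y(v)$. We claim that $\Pr[a(u)\ne a(v)]\le2px$. Assume $x<1$, as otherwise there is nothing to prove. Every ratio $y_j(u)/y_j(v)$ lies in $[1-x,1+x]$. So $a(u)=a(v)$ whenever the minimum at $v$ wins by a factor $r=((1+x)/(1-x))^p$. Since $\xi_jy_j(v)^p$ is exponential with rate $y_j(v)^{-p}$, the probability of this event is
$$\sum_j\frac{y_j(v)^{-p}}{y_j(v)^{-p}+r\sum_{i\ne j}y_i(v)^{-p}}\ge\frac1r\ge1-2px .$$

On the good event, each endpoint of the edge thus contributes at most $4p\delta\,\mathbf W_{uv}$ to $\mathbb E L_a(f)$. The $\nu$ terms contribute at most $2\lambda(\mathrm{Err}(f)+\eta)$. The bad event contributes at most $2\eta$. Hence $\mathbb E\,\Gamma_a(f)\le4\eta$.

Now run online gradient ascent on $f$. At step $t$, sample $a_t$ from the current point $f_t$ and use the payoff $\Gamma_{a_t}$. By [20], the regret after $K$ steps against any fixed point is at most a constant times the diameter, the Lipschitz constant and $\sqrt K$, which is $O(p\sqrt{kK})$. Take $K=O(kp^2/\eta^2)$, and output $a=a_t$ for a uniformly random $t$. Then
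$$\mathbb E\,\Gamma_a(f)\le5\eta\quad\text{for every fixed }f.\tag{7}$$

Given $S$, let $s_j$ be the $\nu$-majority value of $\mathbf 1_S$ on cell $j$ of $P$. Define $f_j(v)=|\mathbf 1_S(v)-s_j|$ and $S'=\{v:s_{a(v)}=1\}$. Then $\mathrm{TV}(f)=\mathrm{cut}(S)$ and $\mathrm{Err}(f)=\mathrm{dist}_\nu(S,P)$, and $f_{a(v)}(v)$ is the indicator of $S\triangle S'$.

An edge cut by $S'$ but not by $S$ has differently assigned endpoints, one of which lies in $S\triangle S'$. Therefore
$$\mathrm{cut}(S')+\lambda\nu(S\triangle S')\le\mathrm{cut}(S)+L_a(f),$$
and (7) completes the proof. $\square$

## 6 An algorithm for cuts of prescribed size

We now prove Theorem 2.1. Divide the edge weights by $D$ and the vertex weights and $s$ by $B$. Tables remain indexed by the original integer sizes.

If $\varepsilon<\log^{-8}N$, Lemma 2.3 already gives the exact size with cut $O(\varepsilon\log^4N)=O(\sqrt\varepsilon)$. If $\varepsilon$ exceeds an absolute constant, the empty set is a valid answer. For the remaining range, put
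$$L=\ln(1/\varepsilon),\quad\eta=\varepsilon,\quad h=\varepsilon^{0.55},\quad\lambda_0=\varepsilon^{0.4},\quad\theta_0=\varepsilon^{0.1},$$
and let $\Lambda$ consist of the numbers $h,h/2,h/4,\dots$ that are at least $\eta$.

Let $\pi=d+\beta$, so that $\pi(V)\le2$. Discard the vertices with $\pi(v)=0$. A set $A$ is *small* if $\beta(A)\le\varepsilon$. For any other $A$, let $H_A$ be the induced subgraph with its edge weights divided by $2\pi(A)$, and put
$$\nu_A=\frac\beta{2\beta(A)},\qquad\mu_A=\frac\pi{2\pi(A)}+\nu_A .$$
Then $(H_A,\mu_A)$ is normalized, with $\mu_A(A)=1$ and $\nu_A(A)=1/2$. Write $\mathrm{cut}_A$ for cuts in $H_A$.

**Algorithm 1: Cut of Prescribed Size**

```
 1 start with the single piece V
 2 WHILE some piece A is neither small nor finished
 3    FOR each λ in Λ
 4       apply Theorem 4.1 to H_A with ν = μ_A and θ = η,
            obtaining Z_λ and a list of partitions
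 5       apply Lemma 5.1 to P ∪ {Z_λ} for each P in the list
 6    IF some test returns a set X
 7       replace A by the pieces X and A \ X
 8    ELSE mark A as finished
 9 build a table for each piece as described below
10 merge the tables
11 return the cheapest entry of size within O(ε^0.55) of s
```

Call a finished piece $A$ *flexible* if $\nu_A(Z_\lambda)\ge1/4$ for some $\lambda\in\Lambda$, and let $\lambda_A$ be the least such value. Call it *rigid* otherwise.

**Theorem 6.1 (Decomposition)** *Lines 1–8 produce $\mathrm{poly}(1/\varepsilon)$ pieces, and the edges between pieces have total weight $O(hL^2)$. If $A$ is finished, $S\subseteq A$ and $\mu_A(S)\le1/2$, then*
$$\lambda_A\,\mu_A(S)\lesssim\mathrm{cut}_A(S)+\eta\quad\text{if }A\text{ is flexible},\tag{8}$$
$$\mu_A(S)\lesssim\mathrm{cut}_A(S)/h+\eta\quad\text{if }A\text{ is rigid}.\tag{9}$$

**Proof:** Both sides of a split have $\mu_A$-weight at least $\varepsilon^{O(1)}$. Since $\pi(A)\ge\beta(A)>\varepsilon$, we have $\mu_A\le\pi/\varepsilon$. So every piece has $\pi$-weight at least $\varepsilon^{O(1)}$, which bounds the number of pieces.

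To bound the cut edges, use the potential $\Psi(A)=\pi(A)\ln(1+\beta(A)/\varepsilon)$. For a split along $X$, let $a=\pi(X)/\pi(A)$ and $b=\beta(X)/\beta(A)$. Then $a+b=2\mu_A(X)\le1$. Using $\ln(1/z)\ge1-z$ and $\beta(A)>\varepsilon$,
$$\Psi(A)-\Psi(X)-\Psi(A\setminus X)\ge\frac{\pi(A)}2\big(a(1-b)+(1-a)b\big)\ge\frac{\pi(A)\mu_A(X)}2 .$$
The split cuts edges of weight $O(hL\,\pi(A)\mu_A(X))$ in $G$. Since $\Psi(V)=O(L)$, the total is $O(hL^2)$.

Now let $A$ be finished, and put $\sigma=\mu_A(S)$. Consider any $\lambda\in\Lambda$ with $\nu_A(Z_\lambda)<1/4$. The cells outside $Z_\lambda$ have total $\mu_A$-weight at least $1/4$. Each such cell $C$ has weight at least
$$\sigma\mu_A(C)-|\mu_A(S\cap C)-\sigma\mu_A(C)|$$
on both sides of $S$. By (6), every $P$ in the list therefore satisfies
$$\mathrm{dist}_{\mu_A}(S,P)\ge\sigma/4-\mathrm{cut}_A(S)/h-2\eta .$$
Comparing with (2), and using $\lambda\le h$, we get $\sigma\lesssim\mathrm{cut}_A(S)/\lambda+\eta$.

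Taking $\lambda=h$ proves (9). Taking $\lambda=\lambda_A/2$ proves (8), unless $\lambda_A/2\notin\Lambda$. In that case $\lambda_A<2\eta$, and (8) is immediate. $\square$

We next define the tables and show that they contain a good substitute for $S^*$ in every piece. Prices in $H_A$ are multiplied by $2\pi(A)$ before merging. Whenever a set is entered in the table for $A$, its complement in $A$ is entered at the same price.

For a finished piece $A$, let $S_A$ be whichever of $A\cap S^*$ and $A\setminus S^*$ has $\mu_A$-weight at most $1/2$. Put $\sigma_A=\mu_A(S_A)$ and $e_A=\mathrm{cut}_A(S_A)$. Then $\sum_A2\pi(A)e_A\le\varepsilon$, and (9) gives
$$\sum_{A\text{ rigid}}\pi(A)\sigma_A\lesssim\varepsilon^{0.45}.\tag{10}$$

*Small pieces.* Enter $\emptyset$ and $A$ at price zero. Adding small pieces one at a time matches the size of $S^*$ on their union to within $\varepsilon$.

*Flexible pieces.* Apply Lemma 3.2 to $Z_{\lambda_A}$, with weights $\nu_A$, for every multiple $x$ of $\eta$ in $[0,1/4]$. Enter each resulting set $Y_x$ at its true cut value.

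Obtain $x$ by rounding $\min\{\nu_A(S_A),1/2-\nu_A(S_A)\}$ down to this grid. Then $Y_x$ or its complement matches $\nu_A(A\cap S^*)$ to within $3\eta$. The fraction $\sigma$ in Lemma 3.2 is at most $4\sigma_A$, and $\sigma\log(2/\sigma)\lesssim\sqrt\sigma$. By (1) and (8),
$$\mathrm{cut}_A(Y_x)\lesssim\sqrt{\sigma_A}\,\big(\sqrt{\lambda_A}+\eta\big)\lesssim\sqrt{e_A+\eta}.$$
By the Cauchy–Schwarz inequality, the total price over flexible pieces is
$$O\Big(\sum_A\pi(A)\sqrt{e_A+\eta}\Big)=O(\sqrt\varepsilon).\tag{11}$$
This is the only term in the analysis of order $\sqrt\varepsilon$.

*Rigid pieces.* Apply Theorem 4.1 to $H_A$ again, now with $\nu_A$, $\lambda_0$ and $\theta_0$. It gives a list of partitions and a spread set $Z$ with $\kappa=\varepsilon^{0.15}$. Compute the sets $Y_x$ of Lemma 3.2 for all multiples $x$ of $\eta$ in $[0,\nu_A(Z)]$.

Choose $P$ uniformly from the list. Apply Lemma 5.2 with $\lambda_0$ to the subgraph of $H_A$ on $A\setminus Z$, and contract the resulting $k=\mathrm{poly}(1/\varepsilon)$ cells. Round the weight between each pair of cells up to a positive multiple of $\eta/k^2$, which increases any cut by at most $\eta$. Lemma 2.3 then gives a table for the unions $U$ of cells, with approximation factor $O(L^4)$.

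In the table for $A$, enter each $Y_x$ at its true cut value. Also enter each $Y_x\cup U$ at the price
$$\mathrm{cut}_A(Y_x)+\mathrm{cut}_A(Z)+\mathrm{price}(U),$$
which is an upper bound on its cut. For $x\le\sigma_A$, Lemma 3.2 and (1) give
$$\mathrm{cut}_A(Y_x)\lesssim L(\kappa\sigma_A+\eta).\tag{12}$$

If $\nu_A(S_A)\le\nu_A(Z)$, a single $Y_x$ with $x\le\sigma_A$ matches $\nu_A(S_A)$ to within $3\eta$.

Otherwise $\nu_A(Z)\le\sigma_A$, so $\mathrm{cut}_A(Z)\lesssim\kappa\sigma_A$. Match $\nu_A(S_A\cap Z)$ to within $3\eta$ by a set $Y_x$ with $x\le\sigma_A$. Let $S'_A$ be the union of cells that Lemma 5.2 provides for $S_A\setminus Z$. Write $c_A$ for its cut in the subgraph on $A\setminus Z$, and put $r_A=\nu_A(S'_A\triangle(S_A\setminus Z))$. The table for unions of cells has an entry $U$ of the same size as $S'_A$ and of price $O(L^4(c_A+\eta))$.

Lemma 5.2 and (2) give
$$\mathbb E[c_A+\lambda_0r_A]\lesssim Le_A+\lambda_0\theta_0\sigma_A+\eta .$$
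Sum over the rigid pieces in this second case with weights $\pi(A)$, and use (10) and $\lambda_0\theta_0=\varepsilon^{0.5}$. By Markov's inequality, with probability at least $1/2$,
$$\sum_A\pi(A)(c_A+\lambda_0r_A)\lesssim\varepsilon^{0.95}.\tag{13}$$
By (10), (12) and (13), the chosen entries of all rigid pieces have total price
$$O(L\varepsilon^{0.6}+L^4\varepsilon^{0.95})=O(\sqrt\varepsilon).$$
Apart from the grid errors, their total size error is at most $\sum_A2\beta(A)r_A\lesssim\varepsilon^{0.55}$.

*Combining the pieces.* The grid errors and the error on small pieces total $O(\varepsilon)$. So with probability at least $1/2$, the merged table has an entry of price $O(\sqrt\varepsilon)$ whose size is within $O(\varepsilon^{0.55})$ of $s$. The cut of the corresponding set in $G$ is at most its price plus the weight of the edges between pieces. That weight is $O(\varepsilon^{0.55}L^2)=O(\sqrt\varepsilon)$.

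Repeat lines 9–11 $O(\log N)$ times and keep the cheapest result. This gives both bounds of Theorem 2.1 with high probability.

## 7 Time complexity

For $\varepsilon<\log^{-8}N$, the single call to Lemma 2.3 takes time $\tilde O(m+N+B)$.

For larger $\varepsilon$, Theorem 6.1 shows that Algorithm 1 examines $\mathrm{poly}(1/\varepsilon)$ pieces. Each requires $\mathrm{poly}(1/\varepsilon)\log N$ calls to fast procedures. Building and merging the tables takes time $\tilde O(B)\,\mathrm{poly}(1/\varepsilon)$. Since $1/\varepsilon\le\log^8N$ in this range, the total is again $\tilde O(m+N+B)$. The failure probabilities of the randomized calls can be made small enough for a union bound. This completes the proof of Theorem 2.1. $\square$

## 8 Conclusions

For any fixed size ratio, prescribing the exact cluster sizes costs only a constant factor in the Cheeger guarantee and polylogarithmic factors in the running time. The reason is structural. The graph splits cheaply into flexible pieces, where a random sweep reaches every size up to a small error, and rigid pieces, where cheap cuts are described by a few cells and a small adjustable part. Only the flexible pieces incur the full square-root loss.

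The result is theoretical. The hidden powers of $\log N$ are large, and we report no experiments. For very unequal clusters, our bounds scale with the whole graph rather than with the smaller cluster. A bound at the scale of the smaller cluster, and an extension to many clusters of prescribed sizes, are natural next problems.
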